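# On best edge swaps for cost-reliability ratio spanning trees and related problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A spanning tree is locally optimal if no single edge swap lowers its cost-reliability ratio. We ask how many swaps are needed to reach such a tree in a graph with $q$ edges. Taking the first improving swap in a fixed order can require $2^{\Omega(q)}$ swaps, even when the local optimum is unique. Taking the best swap always requires only $O(q^3\log^2 q)$. More generally, for fixed $d$, best swaps reach a local maximum of any quasiconvex function of $d$ additive criteria over the bases of any matroid in $O(q^{2d-1}\log^d q)$ steps. This bound depends neither on the function nor on the data. For fixed $d\ge2$, the worst case over all such functions on graphs with blocks of bounded size is $\Theta(q^d)$.

*Keywords:* Combinatorial algorithms; Local search; Spanning trees; Matroids

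## 1. Introduction and notation

The minimal cost-reliability ratio spanning tree (MCRRST) problem goes back to Chandrasekaran et al. [2]. Hassin and Tamir [11] solved it in strongly polynomial time by listing a small set of candidates that contains every tree that is locally optimal under edge swaps. Chang and Hsu [3] lowered the running time from $O(q^4)$ to $O(q^3)$, where $q$ is the number of edges. Both papers rest on edge swaps, but neither examines what happens when improving swaps are actually performed one after another. A small number of local optima does not make them easy to reach. In this paper we show that the number of swaps can be exponential if the first improving swap is taken, and that it is strongly polynomial if the best one is taken. The second statement holds for every quasiconvex function of a fixed number of criteria.

We now fix the notation. Let $G$ be a connected graph with edge set $E$, where $|E|=q$. Each edge $e$ has a cost $a_e\ge0$ and a probability $b_e\in(0,1]$. The cost-reliability ratio of a spanning tree $T$ is $w(T)=\sum_{e\in T}a_e/\prod_{e\in T}b_e$. Our upper bounds hold for the bases of any matroid on $E$, so we usually write *basis* for spanning tree.

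A *swap* replaces a basis $T$ by a basis $T-e+f$, where $e\in T$ and $f\notin T$. The new basis is a *neighbor* of $T$, and $N[T]$ consists of $T$ and its neighbors. A *block* is a connected component of the matroid, which for a graph is the edge set of a block in the usual sense. Let $\Pi$ be the set of unordered pairs of distinct elements in a common block. Every swap exchanges a pair in $\Pi$. We put $m=|\Pi|$ and assume $m\ge1$.

In the general problem, each $e\in E$ has a vector $v_e\in\mathbb R^d$. We write $z(T)=\sum_{e\in T}v_e$ and $\delta_{ef}=v_f-v_e$. The objective is to maximize $g(T)=g(z(T))$. Here $g$ is defined on a convex set containing all the points $z(T)$ and is *quasiconvex*, meaning that its sets $\{g\le\gamma\}$ are convex. The MCRRST problem is the case $d=2$, $v_e=(a_e,\log b_e)$ and $g(A,B)=-A\exp(-B)$ on the half-plane $A\ge0$. Indeed, $g(T)=-w(T)$, and for $\gamma>0$ the set $\{g\le-\gamma\}=\{A\ge\gamma\exp B\}$ is convex.

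Throughout, $d$ is fixed and implied constants may depend on it. Put

$$U_d=\min\{m^d,\ q^{2d-1}\log^d q\}.$$

In Section 3 we prove that best swaps reach a local optimum in $O(U_d)$ steps. In Section 4 we show that the term $m^d$ is attained for $d\ge 2$ by suitable strictly convex objectives, and we give the exponential example for the cost-reliability ratio.

## 2. Previous work

The procedure we study is the usual steepest ascent.

**Algorithm 1**

*Step 1.* Let $T$ be any basis.

*Step 2.* Find $T'\in N[T]$ with the largest value $g(T')$, breaking ties arbitrarily.

*Step 3.* If $g(T')>g(T)$, set $T=T'$ and go to Step 2. Otherwise, stop.

Onn [17] showed that a global maximum of a convex function of $d$ criteria over a matroid can be found in polynomial time; see Han et al. [10] for recent extensions. Like those of [3, 11], these methods enumerate cells determined by the vectors $v_e$. They do not bound the length of Algorithm 1, whose bases need not maximize any linear function of $z(T)$. Haws [12, Lemma 84] bounded the running time of swap local search for such problems by a polynomial in a generalized unary encoding of the data. We know of no earlier polynomial bound for arbitrary data, even for the MCRRST problem.

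Without a bound on the dimension, steepest ascent can take exponentially many steps for quadratic objectives [9] and for objectives of bounded treewidth [6]. Kaznatcheev [13] proved a polynomial bound for Boolean objectives of bounded vertex cover number. His proof follows a bounded number of linear functions and uses the fact that the best move closes a definite part of the gap to a linear optimum. For spanning trees, this fact underlies the analysis of Neumann and Wegener [16]. We also measure progress by such gaps, but must do so for a continuum of linear functions.

Our upper bound uses two known results. The first is due to Brualdi [1].

**Theorem 1.** *For any bases $T$ and $T'$ there is a bijection $\pi:T\setminus T'\to T'\setminus T$ such that $T-e+\pi(e)$ is a basis for every $e\in T\setminus T'$.*

The second is the cutting theorem of Chazelle and Friedman [4], in its weighted form (see Matoušek [15]).

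**Theorem 2.** *Fix $k\ge1$. Suppose that finitely many hyperplanes in $\mathbb R^k$ have non-negative weights of total $\mu$, and let $s\ge1$. Then $\mathbb R^k$ can be covered by $O(s^k)$ closed full-dimensional convex polyhedra such that the hyperplanes meeting the interior of any one of them have total weight at most $\mu/s$.*

## 3. Our upper bound

Observe that each basis reached by Algorithm 1 is better than all neighbors of the bases visited two or more steps earlier. By quasiconvexity, some linear function also prefers it to all of these. We show that this cannot happen often. The argument does not need consecutive bases to be neighbors, so we state the result for arbitrary improving sequences.

**Theorem 3.** *Let $T_0,T_1,\dots,T_L$ be bases with $g(T_0)<g(T_1)<\dots<g(T_L)$.*

(1) *If $g$ is quasiconvex, then only $O(U_d)$ indices $t$ satisfy $g(T_{t+1})\ge g(T')$ for all $T'\in N[T_t]$.*

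(2) *If $g$ is convex and $0<\eta\le1$, then only $O(U_d/\eta^d)$ indices $t$ satisfy $g(T_{t+1})-g(T_t)\ge\eta\,(g(T')-g(T_t))$ for all $T'\in N[T_t]$.*

For a basis $T$ and $x\in\mathbb R^d$, define the *gap* and the *best gain* by

$$\varphi_T(x)=\max_{T'\text{ a basis}}x\cdot(z(T')-z(T)),\qquad \beta_T(x)=\max_{T'\in N[T]}x\cdot(z(T')-z(T)).$$

Both are positively homogeneous in $x$, and $0\le\beta_T\le\varphi_T$. We shall define a distance on the vectors $x$ under which these functions vary slowly, and then divide the space into few parts of small diameter.

**Lemma 1.** *Let $T$ be a basis and let $T^*$ be a basis maximizing $x\cdot z$. The elements of $T\setminus T^*$ and $T^*\setminus T$ can be numbered $e_1,\dots,e_k$ and $f_1,\dots,f_k$ so that $\{e_i,f_i\}\in\Pi$ and $0\le x\cdot\delta_{e_if_i}\le\beta_T(x)$ for all $i$.*

**Proof.** Theorem 1 gives a matching between the two sets in which every pair $(e,f)$ satisfies $x\cdot v_f\le x\cdot v_e+\beta_T(x)$. Applied from $T^*$ to $T$, it gives a matching in which $x\cdot v_e\le x\cdot v_f$. Both matchings respect blocks.

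If two lists of reals can be matched so that each entry of the first is at most its partner plus a given constant, then the same is true when the lists are matched in sorted order. Hence matching the elements in order of $x\cdot v$ within each block satisfies both inequalities. □

In particular, $\beta_T(x)=0$ implies $\varphi_T(x)=0$.

Let $\omega$ assign a non-negative weight to every unordered pair of distinct elements of $E$, and let $|\omega|$ be the total weight. For $x,u\in\mathbb R^d$ put

$$\|u\|_x=\sum_{\{e,f\}}\omega_{ef}\,\frac{|u\cdot\delta_{ef}|}{(1+|x\cdot\delta_{ef}|)^2}.$$

We call $\omega$ *admissible* on an open convex cone $C$ if

$$\sum_i|u\cdot\delta_{e_if_i}|\le\|u\|_x \tag{1}$$

whenever $x\in C$, $u\in\mathbb R^d$, and the $\{e_i,f_i\}$ are disjoint pairs in $\Pi$ with $|x\cdot\delta_{e_if_i}|\le3$.

Giving weight $16$ to each pair in $\Pi$ and $0$ to all others is admissible on $C=\mathbb R^d$, with $|\omega|=16m$. On smaller cones, a total weight of $O(q\log q)$ is enough.

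**Lemma 2.** *There are $O(q^{d-1})$ open convex cones, with union dense in $\mathbb R^d$, each having an admissible $\omega$ with $|\omega|=O(q\log q)$.*

**Proof.** Say that a cone *splits* the pair $\{e,f\}$ if $x\cdot\delta_{ef}$ takes both signs on it. For $d=1$, use the two open half-lines. For $d\ge2$, apply Theorem 2 with $s=q$ in each of the two affine spaces $x_d=\pm1$, using one hyperplane of unit weight for each pair whose equation $x\cdot\delta_{ef}=0$ defines a hyperplane there. Take the cones over the interiors of the resulting polyhedra. Each cone splits at most $q$ pairs.

Fix one such cone $C$. For $x\in C$, sort $E$ by $x\cdot v_e$, breaking ties by a fixed order, and let $p_x(e)$ be the position of $e$. Since $C$ is open, a pair that is not split has the same relative order for all $x\in C$. Define

$$\rho_{ef}=\min_{x\in C}|p_x(e)-p_x(f)|,\qquad \omega_{ef}=32/\rho_{ef}.$$

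Let $s_e$ be the number of split pairs containing $e$, so that $\sum_e s_e\le2q$. Fix $x^0\in C$. Then $|p_x(e)-p_{x^0}(e)|\le s_e$ for all $x\in C$. If $s_f\le s_e$, it follows that

$$\rho_{ef}\ge\max\{1,\ |p_{x^0}(e)-p_{x^0}(f)|-2s_e\}.$$

For a given $e$, the sum of $1/\rho_{ef}$ over all such $f$ is therefore at most $4s_e+2\sum_{j=1}^q1/j$. Summing over $e$ gives $|\omega|=O(q\log q)$.

To verify (1), let $\{e,f\}$ be one of the disjoint pairs, with $k=p_x(f)-p_x(e)>0$. Averaging the triangle inequality over the $k$ elements $h$ with $p_x(e)<p_x(h)\le p_x(f)$ gives

$$|u\cdot\delta_{ef}|\le\sum_h\left(\frac{|u\cdot\delta_{eh}|}{k}+\frac{|u\cdot\delta_{hf}|}{k}\right),$$

where $\delta_{ff}=0$. Each pair of distinct elements on the right has $\rho\le k$ and $|x\cdot\delta|\le3$. Its term is thus at most half of its term in $\|u\|_x$. Such a pair occurs once in this sum and contains $e$ or $f$, so it is used for at most two of the disjoint pairs. This proves (1). □

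For the next three lemmas, fix a cone $C$ and weights $\omega$ admissible on it. Let $\sigma(y)=y/(1+|y|)$ and define

$$D(x,x')=\sum_{\{e,f\}}\omega_{ef}\,|\sigma(x\cdot\delta_{ef})-\sigma(x'\cdot\delta_{ef})|.$$

This is a continuous version of the crossing distance of Chazelle and Welzl [5]. Since $\sigma'(y)=(1+|y|)^{-2}$ and linear functions are monotone along segments,

$$D(x,x+u)=\int_0^1\|u\|_{x+\tau u}\,d\tau. \tag{2}$$

We also use the two functions

$$R(x)=\sum_{\{e,f\}}\omega_{ef}\,s_{ef},\qquad W(x)=\|x\|_x=\sum_{\{e,f\}}\omega_{ef}\,s_{ef}(1-s_{ef}),$$

where $s_{ef}=|\sigma(x\cdot\delta_{ef})|$. Both $s$ and $s(1-s)$ are 1-Lipschitz on $[0,1]$. Hence

$$|R(x)-R(x')|\le D(x,x'),\qquad |W(x)-W(x')|\le D(x,x'). \tag{3}$$

**Lemma 3.** *Let $x\in C$ and $\beta_T(x)\le2$. Then $\varphi_T(x)\le W(x)$. If also $x'\in C$ and $D(x,x')<1$, then*

$$|\beta_T(x')-\beta_T(x)|\le D(x,x'),\qquad|\varphi_T(x')-\varphi_T(x)|\le D(x,x').$$

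**Proof.** The first claim follows from Lemma 1 and (1) with $u=x$.

Now put $u=x'-x$ and $x(\tau)=x+\tau u$. Each of $\beta_T(x(\tau))$ and $\varphi_T(x(\tau))$ is a maximum of finitely many affine functions of $\tau$. Except at finitely many points, its derivative is the slope of any function attaining the maximum.

Consider such a $\tau\in(0,1)$ with $\beta_T(x(\tau))\le3$. The derivative of $\beta_T$ is either $0$ or $u\cdot\delta_{ef}$ for a swap with $0\le x(\tau)\cdot\delta_{ef}\le3$. The derivative of $\varphi_T$ is $\sum_iu\cdot\delta_{e_if_i}$, for the pairs given by Lemma 1 at $x(\tau)$. By (1), both have absolute value at most $\|u\|_{x(\tau)}$.

If $\beta_T$ reached $3$ on the segment, then integrating up to the first such point and using (2) would give $D(x,x')\ge1$. So we may integrate both bounds over the whole segment. □

**Lemma 4.** *For $\varepsilon>0$, the space $\mathbb R^d$ can be partitioned into $O((1+|\omega|/\varepsilon)^d)$ parts such that $D(x,x')\le\varepsilon$ whenever $x$ and $x'$ lie in the same part.*

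**Proof.** Take a positive integer $n\ge2|\omega|/\varepsilon$. For each pair with $\delta_{ef}\ne0$ and each integer $j$ with $|j|<n$, give weight $\omega_{ef}/n$ to the hyperplane $\sigma(x\cdot\delta_{ef})=j/n$. The total weight is at most $2|\omega|$.

An open subinterval of $(-1,1)$ of length $\ell$ contains at least $n\ell-1$ of the numbers $j/n$. Thus $D(x,x')$ exceeds the weight of the hyperplanes strictly separating $x$ and $x'$ by at most $|\omega|/n\le\varepsilon/2$.

Apply Theorem 2 with $s=1+4|\omega|/\varepsilon$. A hyperplane strictly separating two points of one polyhedron meets its interior, so such hyperplanes have total weight at most $\varepsilon/2$. Assign each point to one polyhedron containing it. □

The next lemma is the main step. Each separating vector may be rescaled, and we use this freedom to make the position of the vector nearly determine the gap of its basis.

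**Lemma 5.** *Let $0<\eta\le1$. Suppose that bases $T_1,\dots,T_K$ and vectors $c_1,\dots,c_K\in C$ satisfy $\beta_{T_t}(c_t)>0$ for all $t$, and*

$$c_t\cdot z(T_t)>c_t\cdot z(T_s)+\eta\,\beta_{T_s}(c_t)\qquad\text{for all }s<t. \tag{4}$$

*Then $K=O((1+|\omega|/\eta)^d)$.*

**Proof.** Write $\varphi_t$ and $\beta_t$ for $\varphi_{T_t}$ and $\beta_{T_t}$. Condition (4) is unchanged by positive scaling of $c_t$, so assume $\beta_t(c_t)=1$. Put $W_t=W(c_t)$. By Lemma 3, $W_t\ge\varphi_t(c_t)\ge1$.

For $1\le\tau\le2$, termwise comparison gives

$$W_t/\tau\le W(\tau c_t)\le\tau W_t,\qquad \frac{d}{d\tau}R(\tau c_t)=\frac{W(\tau c_t)}{\tau}\ge\frac{W_t}{\tau^2}.$$

Also, $\varphi_t(\tau c_t)$ increases with $\tau$. So the continuous function $R(\tau c_t)+\varphi_t(\tau c_t)$ increases by at least $W_t/2$ on $[1,2]$.

Let $J_t$ be the integer power of two with $W_t/4<J_t\le W_t/2$. There is then a point $x_t=\tau c_t$ with $1\le\tau\le2$, and an integer $k_t$, such that

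$$R(x_t)+\varphi_t(x_t)=k_tJ_t. \tag{5}$$

By these choices and Lemma 3,

$$1\le\beta_t(x_t)\le2,\qquad \tfrac12\le J_t\le W(x_t)<8J_t,\qquad 0\le\varphi_t(x_t)<8J_t.$$

Apply Lemma 4 with $\varepsilon=\eta/3$, and consider indices $s,t$ for which $x_s$ and $x_t$ lie in one given part. By (3),

$$J_s\le W(x_s)\le W(x_t)+1<10J_t.$$

So at most four values of $J_t$ occur in the part. If $J_s=J_t=J$, then (3) and (5) give $|k_s-k_t|J<1+8J\le10J$. Hence at most 40 different pairs $(J_t,k_t)$ occur in the part.

Suppose that $s<t$ have the same pair. By (3) and (5), $|\varphi_s(x_s)-\varphi_t(x_t)|\le\varepsilon$. Using (4) at $x_t$, and then Lemma 3 for the basis $T_s$, we obtain

$$\varphi_t(x_t)<\varphi_s(x_t)-\eta\beta_s(x_t)\le\varphi_s(x_s)+\varepsilon-\eta(1-\varepsilon)\le\varphi_t(x_t)+2\varepsilon-\eta(1-\varepsilon).$$

This is impossible, since $\eta(1-\varepsilon)\ge2\eta/3=2\varepsilon$. Thus every part accounts for at most 40 indices. □

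**Proof of Theorem 3.** In case (1), put $\eta=1$. List the indices to be counted in increasing order, and let $I$ consist of the first, third, fifth, and so on.

Let $s<t$ belong to $I$, so that $t\ge s+2$. For $T'\in N[T_s]$, the point $y=(1-\eta)z(T_s)+\eta z(T')$ satisfies

$$g(y)\le g(T_{s+1})<g(T_t).$$

The first inequality is the hypothesis in case (1), and follows from convexity in case (2).

For a given $t\in I$, quasiconvexity now shows that $z(T_t)$ is outside the convex hull of these finitely many points $y$. Hence there is a non-empty open set of vectors $c_t$ with $c_t\cdot z(T_t)>c_t\cdot y$ for all of them. This is exactly (4) for the indices in $I$.

Use either the single cone $\mathbb R^d$ with $|\omega|=16m$, or the cones of Lemma 2. Choose each $c_t$ inside one of the cones, with $c_t\cdot\delta_{ef}\ne0$ whenever $\delta_{ef}\neq0$. Applying Lemma 5 in each cone, we find that the number of $t\in I$ with $\beta_{T_t}(c_t)>0$ is $O((m/\eta)^d)$ for the first choice and $O(q^{d-1}(q\log q/\eta)^d)$ for the second.

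It remains to count the $t\in I$ with $\beta_{T_t}(c_t)=0$. The hyperplanes $x\cdot\delta_{ef}=0$, for $\{e,f\}\in\Pi$ with $\delta_{ef}\ne0$, pass through the origin and divide $\mathbb R^d$ into $O(m^{d-1})$ regions. Suppose that two such indices $s<t$ have $c_s$ and $c_t$ in the same region. Then $\beta_{T_s}(c_t)=0$, so $T_s$ maximizes $c_t\cdot z$ by Lemma 1. This contradicts (4). There are therefore $O(m^{d-1})$ such indices, which is $O(U_d)$ because $m\le q^2$. □

**Corollary 1.** *For quasiconvex $g$, Algorithm 1 makes $O(U_d)$ swaps. In particular, it makes $O(q^3\log^2q)$ swaps for the MCRRST problem. If instead each step takes a uniformly random improving swap, the expected number of swaps is $O(mU_d)$.*

**Proof.** Every step of Algorithm 1 is counted by Theorem 3(1). A basis has at most $m$ neighbors, so each random step is a best swap with conditional probability at least $1/m$. The expected number of steps is thus at most $m$ times the expected number of best swaps. □

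Algorithm 1 is not a faster way to solve the MCRRST problem, and it guarantees only a local optimum. However, it uses no knowledge of $d$, the vectors or the function beyond $O(mU_d)$ comparisons between bases. With this access alone, a global optimum cannot be found in polynomial time. To see this, fix a hidden basis $T^\circ$, let $d=1$, give its elements the value $1$ and all others the value $0$, and take $g(z)=\max\{0,z-|T^\circ|+1\}$. Every basis other than $T^\circ$ then has value $0$.

## 4. Our lower bounds

We first construct long runs of Algorithm 1. Forcing an ascent along an induced path is a familiar device (see, e.g., [13]). Here it has to be done by a convex function in fixed dimension.

**Theorem 4.** *Let $M$ be a matroid with $n$ elements whose weights are affine functions of a real parameter $\lambda$. Suppose that the maximum weight of a basis has $V\ge1$ breakpoints as a function of $\lambda$, and let $d\ge2$. On the direct sum of $2(d-1)$ copies of $M$ and $n$ triangles, there are vectors in $\mathbb R^d$, a strictly convex $g$ and a starting basis for which Algorithm 1 makes at least $nV^{d-1}$ swaps, however ties are broken.*

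**Proof.** A sufficiently small perturbation of the weights does not reduce the number of breakpoints. So we may assume that the weight functions are distinct and that different pairs of them cross at different values of $\lambda$. By the greedy algorithm, the optimal basis then changes by one swap at each breakpoint. Let $P_0,\dots,P_V$ be consecutive optimal bases. They are distinct.

Add a second copy of $M$ whose breakpoints are shifted slightly to the right. The optimal bases of the doubled matroid include

$$Q_j=(P_{\lceil j/2\rceil},P_{\lfloor j/2\rfloor}),\qquad 0\le j\le2V,$$

and each $Q_j$ is the unique optimum at some value $\lambda_j$. If $|j-j'|\ge2$, then $Q_j$ and $Q_{j'}$ differ in both copies. Hence they are neighbors exactly when $|j-j'|=1$.

Take $d-1$ doubled matroids, and let $\mathbf e_1,\dots,\mathbf e_d$ be the unit vectors. An element of weight $b+\lambda a$ in the $i$th doubled matroid receives the vector $a\mathbf e_i+b\mathbf e_d$. The edges of each triangle receive $0$, $0$ and $\gamma\mathbf e_d$, where $\gamma>0$.

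Consider the grid $\{0,\dots,2V\}^{d-1}\times\{0,\dots,n\}$. A basis *lies at* $y=(j_1,\dots,j_{d-1},\ell)$ if it uses $Q_{j_i}$ in the $i$th doubled matroid for every $i$, and exactly $\ell$ of the triangle edges with vector $\gamma\mathbf e_d$. All bases at $y$ have the same sum $z_y$. A basis at $y$ has a neighbor at each adjacent grid point, and any neighbor that lies at a grid point lies at $y$ or next to it.

Put $c_y=(\lambda_{j_1},\dots,\lambda_{j_{d-1}},1)$. If $\gamma$ is small enough, uniqueness of the optima $Q_j$ gives, for every $y$ and every basis $T$,

$$c_y\cdot z(T)\ge c_y\cdot z_y\ \Longrightarrow\ T\text{ lies at }y+k\mathbf e_d\text{ for some }k\ge0. \tag{6}$$

The grid has an induced path $y_0,\dots,y_L$ whose last coordinate never decreases, with $L\ge nV^{d-1}$. To construct it, start with the whole first axis. For each new coordinate, copy the previous path into the even layers, traverse the copies in alternating directions, and join consecutive copies through one point of the odd layer between them. The final path has at least $(2V+1)(V+1)^{d-2}(n+1)/2>nV^{d-1}$ points.

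Let $\mathcal N_s$ be the union of $N[T]$ over the bases $T$ at $y_s$. Suppose that $s<t$, $T'\in\mathcal N_s$ and $c_{y_t}\cdot z(T')\ge c_{y_t}\cdot z_{y_t}$. We claim that $T'$ lies at $y_t$ and that $t=s+1$. By (6), $T'$ lies at a point $y_t+k\mathbf e_d$, which must be equal or adjacent to $y_s$. The last coordinate of $y_s$ is at most that of $y_t$, so $k\ge1$ would force $y_s=y_t$. Thus $k=0$, and $t=s+1$ because the path is induced.

Now put $g_0=0$ and, for $t=1,\dots,L$,

$$g_t(z)=\max\{g_{t-1}(z),\ H_t+K_t\,c_{y_t}\cdot(z-z_{y_t})\}.$$

Here $H_t$ exceeds the value of $g_{t-1}$ on every basis. The number $K_t>0$ is so large that the second term is negative on every basis $T$ with $c_{y_t}\cdot z(T)<c_{y_t}\cdot z_{y_t}$.

By the claim, for $s<L$ the convex function $g_L$ equals $H_{s+1}$ on the members of $\mathcal N_s$ that lie at $y_{s+1}$. On all other members it equals $g_s$, and so is smaller. Adding a small positive multiple of $z\cdot z$ preserves these strict inequalities and makes the function strictly convex. Started at $y_0$, Algorithm 1 therefore follows the whole path. □

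**Corollary 2.** *Fix $d\ge2$. There are arbitrarily large instances with strictly convex $g$ on which the number of swaps made by Algorithm 1 is*

(1) *$\Omega(q^d)$, for graphs all of whose blocks are triangles;*

(2) *$\Omega(q^d\log^{d-1}q)$, for general graphs;*

(3) *$\Omega(q^{(4d-1)/3})$, for general matroids.*

*In particular, if blocks have at most a fixed number $b\ge3$ of edges, the worst case over quasiconvex objectives is $\Theta(q^d)$.*

**Proof.** A direct sum of graphic matroids is represented by joining the graphs at cut vertices. For (1), let $M$ consist of $n/3$ triangles, the $i$th having weights $0$, $0$ and $\lambda-i$. Then $V=n/3$. For (2) and (3), use Eppstein's examples with $n$ elements, which have $V=\Omega(n\log n)$ for graphs [8] and $V=\Omega(n^{4/3})$ for matroids [7]. Finally, blocks of bounded size give $m=O(q)$, so Corollary 1 matches (1). □

We next show that the choice of swap matters for the cost-reliability ratio itself. Number the edges, and let the *first-swap rule* make an improving swap whose leaving edge has the smallest number. The example doubles the length of a run recursively, in the manner of Klee and Minty [14].

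**Theorem 5.** *For every $n\ge1$ there is an MCRRST instance on a simple graph with $4n+1$ numbered edges, with rational data of $O(n)$ bits each, that has exactly one locally optimal tree and on which the first-swap rule makes $2^{n+2}-n-4$ swaps from a suitable start.*

**Proof.** Join $n$ cycles of length four and one bridge at cut vertices. Let $A=4^{n+2}$. For cycle $k$, where $1\le k\le n$, write $u=4^k$ and $\kappa=u^2/(A(A-3u))$. Its $i$th edge has cost $a_i$ and probability $t_i/2$, as follows.

| $i$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $a_i$ | $2u$ | $0$ | $u$ | $0$ |
| $t_i$ | $\dfrac{A-2u}{A-4u}$ | $1+\dfrac{5\kappa}{2}$ | $\dfrac{A-2u}{A-3u}$ | $1$ |

Since $A\ge16u$, all $t_i$ lie in $[1,2)$. The bridge has probability $1$ and cost $A-3\sum_{k=1}^n4^k>0$, so the total cost of all edges is $A$. Order the edges first by $k$ and then by $i$, with the bridge last.

A spanning tree omits one edge from each cycle. We call the index of that edge the *state* of the cycle. A swap changes the state of one cycle, and its leaving edge is the new state.

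Fix the states of all cycles except $k$, and let $y$ be $A$ minus the costs of their omitted edges. The ratio of the tree with cycle $k$ in state $i$ is proportional to $r_i=(1-a_i/y)t_i$. With $\xi=1-(A-2u)/y$, we have

$$r_1=1+\frac{2u\xi}{A-4u},\qquad r_2=1+\frac{5\kappa}2,\qquad r_3=1+\frac{u\xi}{A-3u},\qquad r_4=1.$$

Call cycle $k$ *open* if every cycle $j>k$ is in state 2 or 4. If it is open, then $A-2u/3<y\le A$, because $\sum_{j<k}2\cdot4^j<2u/3$. Thus $4u/(3A)<\xi\le2u/A$. This gives $r_1>1+8\kappa/3$ and $1<r_3\le1+2\kappa$, so

$$r_1>r_2>r_3>r_4.$$

If it is not open, then $y\le A-4u$. Thus $\xi<0$, and

$$r_1<r_3<r_4<r_2.$$

Cycle $n$ is always open. By downward induction, the only locally optimal tree has every cycle in state 4. The two orderings also show that the rule moves an open cycle from state $i<4$ to state $i+1$, and moves any other cycle directly to state 1. It always acts on the lowest cycle that can improve.

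Suppose that cycle $k$ is open and cycles $1,\dots,k$ are in state 1. We show by induction that the rule brings all of them to state 4, in some number $F_k$ of swaps, before it changes a higher cycle. Initially no lower cycle can improve, and the run proceeds as follows.

(a) Cycle $k$ moves to state 2, which opens cycle $k-1$ if $k>1$.

(b) The lower cycles reach state 4 in $F_{k-1}$ swaps.

(c) Cycle $k$ moves to state 3, so no lower cycle is open.

(d) The lower cycles return to state 1 in $k-1$ swaps.

(e) Cycle $k$ moves to state 4.

(f) The lower cycles reach state 4 in $F_{k-1}$ swaps.

Hence $F_k=2F_{k-1}+k+2$ with $F_0=0$, and so $F_n=2^{n+2}-n-4$. □

Corollary 1 applies without change to the related objectives $(\sum a_e)^2+(\sum b_e)^2$ and $\sum a_e+\prod b_e$, with $b_e>0$ in the latter, considered in [3, 11]. Theorem 3 also covers best-improvement search in any larger neighborhood that contains the single swaps. Taking $n$ pairs of parallel edges, we find that steepest single-bit ascent on a quasiconvex function of $d$ linear forms over $\{0,1\}^n$ takes $O(n^d)$ steps.

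We have not determined the exact worst case for unrestricted blocks. For $d=2$ and general matroids it lies between $\Omega(q^{7/3})$ and $O(q^3\log^2q)$. The objectives in Corollary 2 are specially constructed, so a smaller bound may hold for the cost-reliability ratio.

## References

[1] R.A. Brualdi, Comments on bases in dependence structures, *Bull. Austral. Math. Soc.* 1 (1969) 161–167.

[2] R. Chandrasekaran, Y.P. Aneja and K.P.K. Nair, Minimal cost-reliability ratio spanning tree, *Ann. Discrete Math.* 11 (1981) 53–60.

[3] Y.-C. Chang and L.-H. Hsu, On minimal cost-reliability ratio spanning trees and related problems, *Oper. Res. Lett.* 19 (1996) 65–69.

[4] B. Chazelle and J. Friedman, A deterministic view of random sampling and its use in geometry, *Combinatorica* 10 (1990) 229–249.

[5] B. Chazelle and E. Welzl, Quasi-optimal range searching in spaces of finite VC-dimension, *Discrete Comput. Geom.* 4 (1989) 467–489.

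[6] D.A. Cohen, M.C. Cooper, A. Kaznatcheev and M. Wallace, Steepest ascent can be exponential in bounded treewidth problems, *Oper. Res. Lett.* 48 (2020) 217–224.

[7] D. Eppstein, Geometric lower bounds for parametric matroid optimization, *Discrete Comput. Geom.* 20 (1998) 463–476.

[8] D. Eppstein, A stronger lower bound on parametric minimum spanning trees, *Algorithmica* 85 (2023) 1738–1753.

[9] A. Haken and M. Luby, Steepest descent can take exponential time for symmetric connection networks, *Complex Systems* 2 (1988) 191–196.

[10] S. Han, L. Li and Y. Li, A geometric perspective on polynomially solvable convex maximization, arXiv:2604.27427 (2026).

[11] R. Hassin and A. Tamir, Maximizing classes of two-parameter objectives over matroids, *Math. Oper. Res.* 14 (1989) 362–375.

[12] D.C. Haws, Matroid polytopes: algorithms, theory, and applications, arXiv:0905.4405 (2009).

[13] A. Kaznatcheev, Vertex cover number of valued constraints is a structural parameter for efficient local search, arXiv:2608.06502 (2026).

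[14] V. Klee and G.J. Minty, How good is the simplex algorithm?, in: O. Shisha (ed.), *Inequalities III*, Academic Press, New York, 1972, 159–175.

[15] J. Matoušek, Cutting hyperplane arrangements, *Discrete Comput. Geom.* 6 (1991) 385–406.

[16] F. Neumann and I. Wegener, Randomized local search, evolutionary algorithms, and the minimum spanning tree problem, *Theoret. Comput. Sci.* 378 (2007) 32–40.

[17] S. Onn, Convex matroid optimization, *SIAM J. Discrete Math.* 17 (2003) 249–253.
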